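# Closed-Loop Pursuit of Intersecting and Noisy Subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Pai, Psenka, Chiu, Wu, Dobriban and Ma introduced the CTRL-MSP game for learning a representation of several linear subspaces, and described its Stackelberg equilibria for noiseless data on linearly independent subspaces. We remove both restrictions. For arbitrary labeled data, under an explicit condition on the coding precision, we prove that the equilibrium encoder is unique up to rotation and solves a convex program. We find its kernel exactly, and show that it makes complementary groups of classes orthogonal, or nearly so, outside their intersection. The main tool is a hidden concavity: rate reduction is concave in the Gram matrix of the encoder wherever the feature covariance exceeds the coding noise. For noisy data, we prove that the equilibria have exactly the dimension of the clean data, and we determine the order of the sample size that this requires. We also solve the independent case at every precision, which corrects the precision threshold of the earlier theorem.

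## 1 Motivation and Context

A union of low-dimensional subspaces is the simplest model of structured data with several classes. It is therefore a natural test for any method of representation learning. Closed-loop transcription (CTRL) [5] trains an encoder and a decoder through a game whose utilities are coding rates. Pai et al. [12] gave the first analysis of such a game for multiple subspaces. Their main theorem states that the equilibrium encoders are injective, that they send the classes to orthogonal subspaces, and that the decoders are consistent with them.

That theorem requires the sum of the subspaces to be direct. This fails if two classes share a direction, if the dimensions add up to more than the ambient dimension, or if a large sample is perturbed by generic noise. Independence is central to the proof in [12], which modifies the encoder on one class while leaving the others unchanged. The effect of noise is the first open question listed there.

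We analyze the same game without independence.

- Theorem 1 characterizes all equilibria for arbitrary data. It gives the kernel, the conditioning and the angles of the encoder, together with uniqueness and a convex program.
- Theorem 2 is the underlying concavity inequality. Its constant is sharp and does not depend on the data.
- Theorem 3 and Corollary 1 treat noise. Gaussian noise outside the span of the data adds no feature dimensions once the sample size passes a threshold, and adds some below a threshold of the same order. Neither threshold depends on the size of that noise.

### 1.1 Related Works

**Rate Reduction and CTRL.** Yu et al. [16] introduced maximal coding rate reduction and studied its global maximizers. Wang et al. [14] classified the critical points of a penalized version, whose local maximizers have orthogonal classes and flat spectra. A local error bound for that version appears in [15]. These works optimize over free features, so the classes can always be made orthogonal. A linear encoder on dependent subspaces does not have this freedom. The closest work to ours is [12], which was developed further in the thesis [11]. We use its reduction of the game to a maximization problem.

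**Dimension Reduction and Log-Determinants.** The matrix $\Gamma$ below is the uncentered form of the sliced average variance matrix of Cook and Weisberg [3]. Its range is the subspace sought by the covariance reducing models of Cook and Forzani [2]. Differences of log-determinants without coding noise are used there and in [9]. From the Gaussian wiretap channel it is known that $\log\det(I+AM)-\log\det(I+BM)$ is concave in $M\succeq0$ when $A\succeq B\succeq 0$ [10]. Our covariances are not ordered, and concavity holds only on part of the cone. We have not found Theorem 2 in the literature.

## 2 Preliminaries

### 2.1 Data and Rate Reduction

Let $X=[X_1,\dots,X_k]\in\mathbb R^{d_x\times n}$, where $k\ge2$ and class $j$ has $n_j\ge1$ columns. Fix a feature dimension $d_z$ and a precision $\varepsilon>0$. Put
$$\pi_j=n_j/n,\qquad p=\min_j\pi_j,\qquad \alpha=d_z/\varepsilon^2 .$$
Let $S_j=\operatorname{Col}(X_j)$ have dimension $d_j$, and let $S=\operatorname{Col}(X)$ have dimension $D$. For a set $J$ of classes, write $S_J=\sum_{j\in J}S_j$. Unmarked norms $\|\cdot\|$ are Euclidean or spectral.

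The coding rate of $Z\in\mathbb R^{d_z\times m}$ is $R(Z)=\frac12\log\det(I+\frac\alpha m ZZ^\top)$. The two rate reductions are
$$\Delta R(Z\mid\Pi)=R(Z)-\sum_j\pi_jR(Z_j),\qquad \Delta R(Z,Z')=R([Z,Z'])-\tfrac12R(Z)-\tfrac12R(Z'),$$
where $\Pi$ denotes the labels.

### 2.2 Game Theoretic Formulation

**Definition 1 (CTRL-MSP Game [12]).** The encoder first picks a linear $f:\mathbb R^{d_x}\to\mathbb R^{d_z}$ with $\|f(X_j)\|_F^2\le n_j$ for all $j$. The decoder then picks a linear $g:\mathbb R^{d_z}\to\mathbb R^{d_x}$. Their utilities are
$$u_{\rm dec}=-\sum_j\Delta R\big(f(X_j),(f\circ g\circ f)(X_j)\big),\qquad u_{\rm enc}=\Delta R(f(X)\mid\Pi)-u_{\rm dec}.$$

A pair $(f_\star,g_\star)$ is a *Stackelberg equilibrium* if $g_\star$ is a best response to $f_\star$, and $f_\star$ maximizes the infimum of $u_{\rm enc}(f,g)$ over best responses $g$ to $f$.

### 2.3 Whitening and the Gram Matrix

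The game is invariant under invertible linear changes of the data coordinates. We therefore identify $S$ with $\mathbb R^D$ so that $XX^\top=nI$. Set
$$\Sigma_j=X_jX_j^\top/n_j,\qquad \Delta_j=\Sigma_j-I .$$
Then $\sum_j\pi_j\Delta_j=0$ and $0\preceq\Sigma_j\preceq I/p$. Restrict $f$ to $S$ and let $M_f=\alpha f^\top f$. The encoder's choices correspond to the matrices of rank at most $d_z$ in
$$\mathcal M=\{M\succeq0:\ \operatorname{tr}(\Sigma_jM)\le\alpha\ \text{ for all } j\}.$$
This set is convex and compact, and $\operatorname{tr}M\le\alpha$ on it. Moreover $2\Delta R(f(X)\mid\Pi)=Q(M_f)$, where
$$Q(M)=\log\det(I+M)-\sum_j\pi_j\log\det(I+\Sigma_jM).$$

**Lemma 1 (after [12]).** *Equilibria exist. A pair $(f,g)$ is an equilibrium if and only if $M_f$ maximizes $Q$ over $\{M\in\mathcal M:\operatorname{rank}M\le d_z\}$ and*
$$(f\circ g\circ f)(X_j)\,(f\circ g\circ f)(X_j)^\top=f(X_j)f(X_j)^\top\quad\text{for all }j.\tag{1}$$

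*Proof.* By strict concavity of $\log\det$, we have $u_{\rm dec}\le0$, with equality exactly when (1) holds. The pseudoinverse of $f$ satisfies (1). So the best responses are the solutions of (1), and against each of them $u_{\rm enc}=Q(M_f)/2$. The maximum is attained by compactness. ∎

## 3 Multiple-Subspace Pursuit without Independence

The goals of [12] must be restated for dependent subspaces.

**Injectivity.** Rate reduction gives no reward for directions in which the classes agree. To identify these directions, define
$$\Gamma=\sum_j\pi_j\Delta_j^2,\qquad N=\ker\Gamma,\qquad d=\operatorname{rank}\Gamma,$$
and let $\gamma$ be the smallest nonzero eigenvalue of $\Gamma$. Every $\Sigma_j$ is the identity on $N$, so $N\subseteq\bigcap_jS_j$. Let $P_j$ be the orthogonal projector onto $S_j^\perp\subseteq\mathbb R^D$, and put
$$\kappa=\lambda_{\min}\Big(\sum_j\pi_jP_j\Big).$$
Then $\kappa>0$ exactly when no nonzero vector lies in *all* the subspaces.

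**Discriminativeness.** An injective map cannot make intersecting subspaces orthogonal. The best possible outcome is orthogonality outside the intersection. This is measured by the cosine of the Friedrichs angle,
$$c(A,B)=\sup\{a^\top b:\ a\in A,\ b\in B,\ \ a,b\perp A\cap B,\ \ \|a\|,\|b\|\le1\}.$$

**Assumption 1.**

1. (Distinct classes.) $d\ge1$.
2. (Enough feature dimensions.) $d\le d_z$.
3. (Coding precision.) With $1/0=\infty$,
$$\theta:=\min\left\{\frac4p\sqrt{\frac{kd}{\gamma\alpha}},\ \frac{6kd}{p\kappa\alpha}\right\}<\frac12 .$$

Condition 1 says only that the class second moments are not all equal. For any such data, condition 3 holds for small $\varepsilon$. Indeed $\theta=O(\varepsilon)$ always, and $\theta=O(\varepsilon^2)$ if $\bigcap_jS_j=\{0\}$.

**Theorem 1 (Equilibria for Arbitrary Data).** *Suppose Assumption 1 holds.*

1. *$Q$ has a unique maximizer $M_\star$ on $\mathcal M$. It lies in the convex set*
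$$\{M\in\mathcal M:\ M=0\text{ on }N,\ \ M\succeq I\text{ on }N^\perp\},$$
*on which $Q$ is concave. The Stackelberg equilibria are exactly the pairs satisfying $M_f=M_\star$ and (1). In particular, the features $f_\star(X)$ are unique up to an orthogonal map of $\mathbb R^{d_z}$.*

2. *Every equilibrium $(f_\star,g_\star)$ satisfies the following.*

   (a) (Exact kernel.) *The kernel of $f_\star$ on $S$ is $N$, and $\sigma_d(f_\star(X))^2\ge n/(2\theta\alpha)$. If $\bigcap_jS_j=\{0\}$, then $f_\star$ is injective on all of $S$, and*
   $$\sigma_d(f_\star(X))^2\ge\frac{p\kappa}{12k}\cdot\frac nd .$$

   (b) (Orthogonality outside intersections.) *For every nonempty proper set $J$ of classes,*
   $$c\big(f_\star(S_J),f_\star(S_{J^c})\big)\le\theta .$$
   *The left side is exactly zero if $|J|=1$, or if $S_J\cap S_{J^c}=N$.*

   (c) (Isotropy.) *The projection of $f_\star(X_j)$ onto $f_\star(S_{\{j\}^c})^\perp$ has exactly $D-\dim S_{\{j\}^c}$ nonzero singular values, and they are equal.*

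   (d) (Consistency.) *$(f_\star\circ g_\star\circ f_\star)(S_j)=f_\star(S_j)$ for every $j$.*

The proof is in Appendix A. It compares a global maximizer with its rank-one perturbations, which forces it into the region where Theorem 2 applies.

No feasible encoder has $\sigma_d^2>n/d$, so the last bound in (a) is optimal up to the factor $p\kappa/(12k)$. Condition 2 is necessary for (a). For fixed class proportions, condition 3 holds once $\alpha$ exceeds a constant times $d/\gamma$. Section 5 shows that this order cannot be improved in general.

For independent subspaces, (a)–(d) give injectivity, orthogonality, a flat spectrum in each class, and consistency. In that case the precision condition can be dropped altogether. Define
$$\varphi_\pi(x)=\log(1+\pi x)-\pi\log(1+x).$$

**Proposition 1 (Independent Subspaces).** *Suppose that every $d_j\ge1$ and $\sum_jd_j=D\le d_z$. For any $\varepsilon>0$, a linear map $f$ is an equilibrium encoder if and only if the subspaces $f(S_j)$ are pairwise orthogonal and each $f(X_j)$ has exactly $r_j$ nonzero singular values, all equal to $\sqrt{n_j/r_j}$, where*
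$$r_j\in\operatorname*{argmax}_{r\in\{1,\dots,d_j\}}\ r\,\varphi_{\pi_j}(\alpha/r).$$

The main theorem of [12] allows a second spectrum with one smaller positive singular value. Proposition 1 shows that it never occurs.

It also shows that the condition $\varepsilon^4\le\min_j\pi_jd_z^2/d_j^2$, stated in the arXiv version of [12], does not imply injectivity. Take two classes of equal size with $d_1=d_2=2$, $d_z=4$ and $\varepsilon^2=4/3$. The condition holds, since $16/9\le2$. But $\alpha=3$ and
$$\varphi_{1/2}(3)=\log\tfrac54>\log\tfrac{49}{40}=2\varphi_{1/2}(\tfrac32).$$
Thus every equilibrium collapses each plane to a line. The scalar step of the earlier proof overlooks maximizers with a zero singular value.

## 4 Hidden Concavity of Rate Reduction

This section needs no assumption on the data. For $M\succeq0$, put $F=M^{1/2}$ and
$$K=(I+M)^{-1},\qquad K_j=(I+\Sigma_jM)^{-1}\Sigma_j,\qquad A_j=(I+F\Sigma_jF)^{-1},$$
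$$T_j=FA_jF=M(I+\Sigma_jM)^{-1},\qquad B=\sum_j\pi_j\Delta_jT_j\Delta_j .$$
The gradient of $Q$ is $G=G(M)=K-\sum_j\pi_jK_j$.

**Lemma 2.**

(a) $0\preceq K_j=\Sigma_j-\Sigma_jT_j\Sigma_j\preceq\Sigma_j$, *and* $T_j\Sigma_jT_j\preceq T_j$.

(b) $K_j-K=(I+\Sigma_jM)^{-1}\Delta_jK=\Delta_jK-\Sigma_jT_j\Delta_jK$.

(c) $G=KBK\succeq0$. *If $M\succ0$ and $\Gamma\succ0$, then $G\succ0$.*

(d) *We have $FK_jF=I-A_j$. The matrix $E:=FGF$ equals $\sum_j\pi_jA_j-K$ and satisfies $0\preceq E\preceq I$. In particular $\operatorname{tr}(MG)\le\operatorname{rank}M$.*

*Proof.* Multiplying on the right by $I+\Sigma_jM$ verifies that
$$(I+\Sigma_jM)^{-1}=I-\Sigma_jT_j=K-K\Delta_jT_j.\tag{2}$$
The first equality gives the formula for $K_j$ in (a). Also $K_j=\Sigma_j^{1/2}(I+\Sigma_j^{1/2}M\Sigma_j^{1/2})^{-1}\Sigma_j^{1/2}\succeq0$, and $T_j\Sigma_jT_j=F(A_j-A_j^2)F\preceq T_j$.

Part (b) follows from (2) and the identity $\Sigma_j(I+M)-(I+\Sigma_jM)=\Delta_j$.

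By (b) and (2), $K_j-K=K\Delta_jK-K\Delta_jT_j\Delta_jK$. Averaging over $j$ gives $G=KBK$. If $M\succ0$, then each $T_j\succ0$, so $\ker B=\ker\Gamma$. This proves (c).

Finally, $FK_jF=A_jF\Sigma_jF=I-A_j$ and $FKF=I-K$. Together with $A_j\preceq I$, these give (d). ∎

**Theorem 2 (Concavity above the Coding Noise).** *Let $M\succ0$, and write a symmetric direction as $H=FUF$. Then*
$$\nabla^2Q(M)[H,H]\le-\operatorname{tr}\big(E\,U(I-2K)U\big).$$
*Hence $Q$ is concave on $\{M\succeq I\}$. If $\Gamma\succ0$, its Hessian is negative definite on $\{M\succ I\}$. For every $m\in(0,1)$, there are data for which $Q$ is not concave on $\{M\succeq mI\}$.*

*Proof.* Let $E_j=A_j-K$. Then $\sum_j\pi_jE_j=E$ and $FK_jF=(I-K)-E_j$. Differentiating twice and expanding,
$$\begin{aligned}\nabla^2Q(M)[H,H]&=\sum_j\pi_j\operatorname{tr}(K_jHK_jH)-\operatorname{tr}(KHKH)\\&=-2\operatorname{tr}\big(EU(I-K)U\big)+\sum_j\pi_j\operatorname{tr}(E_jUE_jU).\end{aligned}$$
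Since $A_j^{-1}\succeq I$ and $\sum_j\pi_jA_j^{-1}=K^{-1}$, the mean square of the $E_j$ is bounded by their mean:
$$\sum_j\pi_jE_j^2\preceq\sum_j\pi_jE_jA_j^{-1}E_j=\sum_j\pi_j\big(A_j-2K+KA_j^{-1}K\big)=E.$$
Also $\operatorname{tr}(E_jUE_jU)\le\|E_jU\|_F^2=\operatorname{tr}(UE_j^2U)$. So the last sum in the Hessian is at most $\operatorname{tr}(EU^2)$, which proves the inequality.

If $M\succeq I$, then $I-2K\succeq0$. If $M\succ I$ and $\Gamma\succ0$, then $I-2K\succ0$ and $E\succ0$. This gives both concavity statements.

For sharpness, take $\Sigma_j=e_je_j^\top/\pi_j$ in $\mathbb R^2$, $M=mI$ and $H=e_1e_1^\top$. The second derivative is $\pi_1/(\pi_1+m)^2-1/(1+m)^2$, which is positive when $m^2<\pi_1<1$. ∎

The condition $M_f\succeq I$ says that $f$ is injective on $S$ and that, on $f(S)$, the feature covariance dominates the coding noise $(\varepsilon^2/d_z)I$.

## 5 Multiple-Subspace Pursuit with Noise

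Theorem 1 applies to noisy data. However, generic noise gives $N=\{0\}$, so at very high precision, with $d_z\ge D$, the encoder retains every noise direction. We now find the range of precision in which it has the dimension of the clean data.

In this section $d$, $\kappa$ and $P_j$ refer to clean data $X^0$, whose subspaces $S_j^0$ have trivial common intersection. Choose coordinates in which $X^0$ spans the first $d$ axes and is whitened there. Split the observed class $X_j$ into its first $d$ rows $Y_j$ and its remaining rows $W_j$.

**Assumption 2.**

1. (Clean game.) $\kappa>0$, $d\le d_z$ and $\alpha\ge10^4d/(p^3\kappa)$.
2. (Noise inside the span.) $\|Y_j-X_j^0\|^2\le\nu n_j$ for all $j$.
3. (Noise outside the span.) There is a matrix $\Omega\succeq0$, of any size, such that for all $j$,
$$(1-\delta)C_j\preceq X_jX_j^\top/n_j\preceq(1+\delta)C_j,\qquad C_j:=\operatorname{diag}(Y_jY_j^\top/n_j,\ \Omega).$$
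4. (Tolerance.) $\delta^2+\nu\le10^{-4}p^4\kappa d/\alpha$.

**Theorem 3 (Equilibria for Noisy Data).** *Under Assumption 2, every equilibrium encoder $f_\star$ for $X$ satisfies the following.*

1. (Exact dimension.) $\operatorname{rank}f_\star(X)=d$.
2. (Stability.) *There is an equilibrium encoder $f_0$ for $X^0$ with*
$$\tfrac1n\|f_\star(X)-f_0(X^0)\|_F^2\le C_0(\delta+\sqrt\nu).$$
*Here $C_0$ depends only on the clean second moments, the $\pi_j$, $d_z$ and $\varepsilon$. It does not depend on $n$, $d_x$ or $\Omega$.*

The clean data satisfy Assumption 1, so $f_0$ has all the properties in Theorem 1. Consistency of the decoder follows from Lemma 1.

Theorem 3 also shows that the order $d/\gamma$ in Theorem 1 is needed. Take two classes of equal size on independent subspaces of dimension $d/2$. Append one coordinate, uncorrelated with the others in each class, with class second moments $1\pm\delta$. The resulting data have $\Gamma=\operatorname{diag}(I_d,\delta^2)$, so $N=\{0\}$ and $\gamma=\delta^2$. Yet for small $\delta$ and $\alpha=10^{-4}d/(32\gamma)$, every equilibrium has rank $d$ rather than $d+1$, however large $d_z$ is.

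**Corollary 1 (Sample Size).** *Fix the clean second moments, the $\pi_j$, $\varepsilon$ and $d_z>d$, satisfying Assumption 2.1. Suppose Assumption 2.2 holds with $\nu\le\frac12 10^{-4}p^4\kappa d/\alpha$. Let the $W_j$ have independent $\mathcal N(0,\sigma^2)$ entries, independent of the $Y_j$, with any $\sigma>0$. Let $n\to\infty$ with $d_x/n\to\zeta\in(0,1]$. With probability tending to one, every equilibrium satisfies*
$$\operatorname{rank}f_\star(X)=d\ \ \text{ if }\ \zeta\le10^{-6}p^5\kappa\,\frac d\alpha,\qquad\quad \operatorname{rank}f_\star(X)>d\ \ \text{ if }\ \zeta>\frac{128}{p^3}\,\frac d\alpha .$$

For fixed $p$ and $\kappa$, the transition thus occurs at $n\asymp d_xd_z/(d\varepsilon^2)$, for every $\sigma>0$. The proofs are in Appendix C.

## 6 Conclusion

Independence of the subspaces is not needed to determine the equilibria of CTRL-MSP. At high precision, the encoder solves a convex program and discards exactly the directions in which all classes agree. With noise and enough samples, it has the clean dimension and stays close to the clean solution.

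Our results concern global equilibria, and do not show that a particular training algorithm reaches them. We have not optimized the numerical constants or the dependence on the class proportions. Dependent subspaces at low precision, or with $d_z<d$, remain open.

# Appendix

Appendix A proves the main theorem, Appendix B treats independent subspaces, and Appendix C treats noise. We use the notation of Section 4 throughout.

## A Proof of Theorem 1

We first remove the subspace $N$ and record the optimality conditions. We then bound $K$ at a global maximizer.

**Lemma 3.** *Suppose $\Sigma_j=\Sigma_j'\oplus I$ for all $j$, with a common block structure. Then $Q(M)\le Q(M_{11}\oplus0)$ for every $M\succeq0$. Moreover, if $d\ge1$, every maximizer of $Q$ on $\mathcal M$ vanishes on $N$.*

*Proof.* Let $\widetilde M=M_{11}-M_{12}(I+M_{22})^{-1}M_{21}$, so that $0\preceq\widetilde M\preceq M_{11}$. Taking Schur complements gives
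$$\det(I+\Sigma_jM)=\det(I+M_{22})\det(I+\Sigma_j'\widetilde M),$$
and likewise with $I$ in place of $\Sigma_j$. The common factor cancels, so $Q(M)=Q(\widetilde M\oplus0)$. By Lemma 2(c), $Q$ is nondecreasing in the semidefinite order. This proves the first claim.

Now use the splitting $N^\perp\oplus N$, and let $M\in\mathcal M$ have $M_{22}\ne0$. Then $\operatorname{tr}(\Sigma_j'\widetilde M)\le\alpha-\operatorname{tr}M_{22}<\alpha$ for all $j$. So $(\widetilde M+tI)\oplus0$ is feasible for small $t>0$. Its value is strictly larger, by Lemma 2(c) applied on $N^\perp$. A maximizer therefore has $M_{22}=0$, and hence also $M_{12}=0$. ∎

**Lemma 4.** *If $M$ maximizes $Q$ on $\mathcal M$, there are $\lambda_j\ge0$ such that $\Lambda=\sum_j\lambda_j\Sigma_j$ satisfies*
$$\Lambda\succeq G,\qquad(\Lambda-G)M=0,\qquad\lambda_j\big(\alpha-\operatorname{tr}(\Sigma_jM)\big)=0 .$$

*Proof.* Since $\mathcal M$ is convex, $M$ maximizes the linear function $M'\mapsto\operatorname{tr}(GM')$ on it. This semidefinite program is strictly feasible, and the displayed relations are its optimality conditions [1, §5.9]. ∎

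**Lemma 5 (Rank-One Comparison).** *Let $M\in\mathcal M$ satisfy $Q(M)\ge Q(M')$ for all $M'\in\mathcal M$ of rank at most $\operatorname{rank}M+1$. Suppose that*
$$\operatorname{tr}(M'G(M'))\le\rho\quad\text{for all }M'=s(M+tvv^\top),\ \ s,t\in[0,1],\ \|v\|=1.\tag{3}$$
*Put $\eta=\rho/(p\alpha)$. Then:*

(i) *$\pi_j\|\Delta_jK\|^2\le16\eta/p$ for every $j$.*

(ii) *If (3) holds for all $t\ge0$, then $\kappa\|K\|\le6k\eta$.*

*Proof.* Fix a unit vector $v$ and let $M_t=M+tvv^\top$. Since $\Sigma_j\preceq I/p$, the matrix $s_0M_t$ is feasible for $s_0=(1+t/(p\alpha))^{-1}$. By (3), $\frac{d}{ds}Q(sM_t)\le\rho/s$ on $(0,1]$. Hence
$$Q(M_t)-Q(M)\le Q(M_t)-Q(s_0M_t)\le\rho\log(1/s_0)\le\eta t .$$
Letting $t\to0$ gives $G\preceq\eta I$.

Put $q=v^\top Kv$, $q_j=v^\top K_jv$ and $x_j=t(q_j-q)/(1+tq)>-1$. The matrix determinant lemma gives
$$Q(M_t)-Q(M)=-\sum_j\pi_j\log(1+x_j).$$
We have $\sum_j\pi_jx_j\le0$, because $G\succeq0$. Since $x-\log(1+x)\ge0$, it follows that
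$$\pi_j\big(x_j-\log(1+x_j)\big)\le\eta t\quad\text{for every }j.\tag{4}$$

(i) Take $t=1$. Use $x-\log(1+x)\ge x^2/(2\max\{1,1+x\})$, together with $q\le1$ and $q_j\le1/p$. Then (4) gives
$$\frac\eta{\pi_j}\ge\frac{(q_j-q)^2}{2(1+q)(1+\max\{q,q_j\})}\ge\frac p8(q_j-q)^2 .$$
As $v$ is arbitrary and $K_j-K$ is symmetric, $\|K_j-K\|^2\le8\eta/(p\pi_j)$. Next, by Lemma 2(a) and (c),
$$\|\Sigma_jT_j\Delta_jK\|^2\le\|\Sigma_jT_j\Sigma_j\|\,\|K\Delta_jT_j\Delta_jK\|\le\frac1p\cdot\frac{\|G\|}{\pi_j}\le\frac{\eta}{p\pi_j}.$$
By Lemma 2(b), $\Delta_jK=(K_j-K)+\Sigma_jT_j\Delta_jK$. The claim follows, since $(1+\sqrt8)^2<16$.

(ii) Take $v\perp S_j$ and $t=1/q$. Then $q_j=0$ and $x_j=-1/2$. Since $\log2-\frac12>\frac16$, inequality (4) gives $q\le6\eta/\pi_j$. Thus
$$\|K^{1/2}P_jK^{1/2}\|=\|P_jKP_j\|\le6\eta/\pi_j .$$
Multiplying by $\pi_j$ and summing yields $\kappa K\preceq6k\eta I$. ∎

**Proof of Theorem 1.** By Lemma 3, every maximizer of $Q$ on $\mathcal M$ vanishes on $N$. Its rank is therefore at most $d\le d_z$. By Lemma 1, these maximizers are exactly the Gram matrices of the equilibrium encoders.

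We may now restrict everything to $N^\perp$, and so assume $N=\{0\}$ and $D=d$. This leaves $\gamma$ unchanged. If $\kappa>0$, then $N$ was already trivial.

*Parts 1, 2(a) and 2(d).* Let $M$ be a maximizer. By Lemma 2(d), condition (3) holds with $\rho=d$ for all $t\ge0$. Lemma 5 gives
$$\gamma K^2\preceq K\Gamma K\preceq\frac{16kd}{p^2\alpha}I,\qquad\kappa\|K\|\le\frac{6kd}{p\alpha}.$$
Hence $\|K\|\le\theta$, that is,
$$M\succeq(\theta^{-1}-1)I\succ I.\tag{5}$$
So all maximizers lie in the convex set $\{M\in\mathcal M:M\succ I\}$. By Theorem 2, $Q$ is strictly concave there, and the maximizer is unique. Together with Lemma 1 and Theorem 2, this proves part 1.

Part 2(a) follows from (5), because $\sigma_d(f_\star(X))^2=n\lambda_{\min}(M_\star)/\alpha$ and $\theta^{-1}-1\ge1/(2\theta)$. Part 2(d) follows by taking column spaces in (1).

*The bound in 2(b).* After an isometry of $f_\star(S)$ and a scaling, we may take $f_\star=F=M_\star^{1/2}$. As $M_\star\succ0$, Lemma 4 gives $G=\Lambda$. By Lemma 2(d),
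$$\sum_j\pi_jA_j-K=\sum_j\lambda_jF\Sigma_jF.\tag{6}$$
Let $w\perp FS_J$ and $w'\perp FS_{J^c}$. Each matrix $F\Sigma_jF$ annihilates $w$ or $w'$. So for every $j$,
$$w^\top F\Sigma_jFw'=0,\qquad w^\top A_jw'=w^\top w'.$$
Then (6) gives
$$w^\top w'=w^\top Kw'\le\theta\|w\|\|w'\|.$$
For any two subspaces of a Euclidean space, $c(A,B)=c(A^\perp,B^\perp)$ [6]. This proves the bound.

*The exact cases of 2(b), and 2(c).* If an orthogonal matrix $O$ commutes with every $\Sigma_j$, then conjugation by $O$ preserves $Q$ and $\mathcal M$. By uniqueness, $O$ commutes with $M_\star$. Applying this to reflections gives $FV\perp FV^\perp$ for every subspace $V$ that is invariant under all the $\Sigma_j$.

Let $L=\sum_{l\notin J}\pi_l\Sigma_l$ and $V=\ker L=S_{J^c}^\perp$. Then $V\subseteq\operatorname{Col}(I-L)=S_J$. We check that $V$ is invariant in both cases.

- If $J=\{j\}$, then on $V$ we have $\Sigma_j=I/\pi_j$, and $\Sigma_l=0$ for $l\neq j$.
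- If $S_J\cap S_{J^c}=\{0\}$, then the ranges of $L$ and $I-L$ meet trivially. So $L$ is an orthogonal projector and $V=S_J$. Each $\Sigma_j$ then either has range in $V$ or vanishes on $V$.

In both cases $(FS_{J^c})^\perp=FV\subseteq FS_J$. Hence $w^\top w'=0$ for all $w,w'$ as above, and the cosine is zero.

When $J=\{j\}$, every orthogonal map of $V$, extended by the identity, commutes with all the $\Sigma_l$. So $M_\star$ is a positive scalar on $V$. The projection of $Fx$ onto $FV$ is $F$ applied to the projection of $x$ onto $V$. Since $\Sigma_j=I/\pi_j$ on $V$, part 2(c) follows. ∎

## B Proof of Proposition 1

For independent subspaces, the projector argument above shows that the $\pi_j\Sigma_j$ are mutually orthogonal projectors. Write $M$ in the corresponding blocks. Let $x_{j1},\dots,x_{jd_j}$ be the eigenvalues of $M_{jj}/\pi_j$. For $M=M_f$, these are the numbers $\alpha\,\sigma_i(f(X_j))^2/n_j$.

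The first step follows [12, 16]. Fischer's inequality [7] states that $\det(I+M)\le\prod_j\det(I+M_{jj})$, with equality exactly when $M$ is block diagonal. Hence
$$Q(M)\le\sum_{j,i}\varphi_{\pi_j}(x_{ji}),$$
with equality exactly when the $f(S_j)$ are pairwise orthogonal. It remains to maximize $\sum_i\varphi_\pi(x_i)$ over $x_i\ge0$ with $\sum_ix_i\le\alpha$, separately for each class. Since $\varphi_\pi$ is strictly increasing, the sum constraint is active.

Fix the sum $s$ of two coordinates $x,y$, and let $t=xy\in[0,s^2/4]$. Then
$$\varphi_\pi(x)+\varphi_\pi(y)=\log(1+\pi s+\pi^2t)-\pi\log(1+s+t).$$
The derivative in $t$ has the sign of $\pi t-1$, so there is no interior maximum. At an optimum, therefore, either $xy=0$ or $x=y$. All positive coordinates thus equal $\alpha/r$, where $r$ is their number, and the value is $r\varphi_\pi(\alpha/r)$. ∎

## C Proofs for Noisy Data

### C.1 Proof of Theorem 3, Part 1

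Here $\Sigma_j$, $\Delta_j$, $Q$ and $\mathcal M$ refer to the noisy data, whitened in $\mathbb R^D$. Put
$$\mu=\kappa d/\alpha\le\kappa\le1,\qquad\beta=4\delta/\sqrt p .$$
Assumption 2 gives $\nu\le10^{-4}p^4\mu$ and $\beta^2\le0.0016\,p^3\mu$.

Let $M$ be any maximizer of $Q$ on $\mathcal M$, with no rank constraint. We show that $\operatorname{rank}M=d$. Since $d\le d_z$, Lemma 1 then gives the claim.

Every linear functional on $\mathbb R^{d_x}$ restricts to $S$, and so is represented by a vector of $\mathbb R^D$. For $a\in\mathbb R^d$, let $v(a)$ represent the functional $(a,0)$. Then $\|v(a)\|^2=\frac1n\sum_j\|Y_j^\top a\|^2$. By Assumption 2.2,
$$\tfrac12\|a\|\le\|v(a)\|\le2\|a\|,\qquad\|\Sigma_j^{1/2}v(a)\|\le\sqrt\nu\,\|a\|\ \text{ if }a\perp S_j^0.\tag{7}$$
Let $V=\{v(a):a\in\mathbb R^d\}$, which has dimension $d$.

**Step 1: the classes nearly agree on $V^\perp$.** We claim that
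$$|z^\top\Delta_ju|\le\beta\,\|\Sigma_j^{1/2}z\|\,\|u\|\qquad(u\in V^\perp,\ z\in\mathbb R^D).\tag{8}$$
Choose functionals $(a,b)$ and $(a',b')$ represented by $u$ and $z$, and denote them by the same letters. Let $\langle\cdot,\cdot\rangle_j$ be the bilinear form of $X_jX_j^\top/n_j$, and let $|\cdot|_j$ be the seminorm of $C_j$. Omit the subscript for the $\pi$-averages of these matrices. Then $|\cdot|_j\le|\cdot|/\sqrt p$. By Assumption 2.3, $\langle z,u\rangle_j$ is within $\delta|z|_j|u|_j$ of $z^\top C_ju$. The same holds for any pair of functionals, and for the averages.

From $\langle u,(a,0)\rangle=0$ we get $|(a,0)|\le\delta|u|$. Hence $\langle z,u\rangle_j$ is within $2\delta|z|_j|u|/\sqrt p$ of $b'^\top\Omega b$. Also $\langle z,u\rangle=\langle(0,b'),u\rangle$ is within $\delta|z|_j|u|$ of $b'^\top\Omega b$. Now $z^\top\Delta_ju=\langle z,u\rangle_j-\langle z,u\rangle$, and $|z|_j|u|\le\|\Sigma_j^{1/2}z\|\|u\|/(1-\delta)$. This proves (8).

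Take $z=T_j\Delta_ju$ in (8) and use $T_j\Sigma_jT_j\preceq T_j$. At every point $M'\succeq0$, we obtain
$$u^\top Bu\le\beta^2\|u\|^2\qquad(u\in V^\perp).\tag{9}$$

**Step 2: the rank is at least $d$.** At any $M'\succeq0$, the subspace $\{w:KFw\in V^\perp\}$ has codimension at most $d$. On it, (9) gives $w^\top Ew\le\beta^2w^\top M'w$. Since $E\preceq I$,
$$\operatorname{tr}(M'G(M'))=\operatorname{tr}E\le d+\beta^2\operatorname{tr}M' .$$
As $\beta^2(\alpha+1)\le d$, condition (3) holds with $\rho=2d$. At $M$, Lemma 5(i) gives
$$\|\Delta_jK\|\le\sqrt{32d/(p^3\alpha)}\le0.06\sqrt\kappa.\tag{10}$$

Write $K=K\Sigma_j-K\Delta_j$. By (7) and (10), for $a\perp S_j^0$,
$$\|Kv(a)\|\le\big(\sqrt{\nu/p}+0.12\sqrt\kappa\big)\|a\|\le0.13\sqrt\kappa\,\|a\|.$$
An arbitrary $a\in\mathbb R^d$ equals $\sum_j\pi_ja_j$, where $a_j=P_j(\sum_l\pi_lP_l)^{-1}a$. Here $a_j\perp S_j^0$ and $\sum_j\pi_j\|a_j\|^2\le\|a\|^2/\kappa$. Thus $\|Kv(a)\|\le0.13\|a\|<\|v(a)\|$ for $a\ne0$. Since $K$ is the identity on $\ker M$, we get $V\cap\ker M=\{0\}$. Hence $\operatorname{rank}M\ge d$.

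**Step 3: a lower bound on the multipliers.** Take $\lambda_j$ and $\Lambda$ from Lemma 4, and put $\lambda=\sum_j\lambda_j$. Since $\sum_j\pi_j\operatorname{tr}P_j\ge\kappa d$, some $S_j^0$ has codimension at least $\kappa d$ in $\mathbb R^d$. Fix this $j$.

As $\operatorname{tr}M\le\alpha$, there is a unit vector $v=v(a)$ with $a\perp S_j^0$ and $v^\top Mv\le1/\mu$. Then
$$q:=v^\top Kv\ge\frac1{1+v^\top Mv}\ge\frac\mu2,\qquad\|\Sigma_j^{1/2}v\|\le2\sqrt\nu .$$
Define the seminorm $\|z\|_*^2=z^\top(M+M\Sigma_jM)z$. Note that
$$M+M\Sigma_jM=(I+M\Sigma_j)T_j(I+\Sigma_jM).$$
Lemma 2(a)–(c) therefore give
$$v^\top Gv\ge\pi_j\|Kv-K_jv\|_*^2,\qquad\|K_jv\|_*^2=v^\top\Sigma_jT_j\Sigma_jv\le4\nu .$$

Let $y=Kv$. The symmetric matrix $K^{1/2}\Delta_jK^{1/2}$ is similar to $\Delta_jK$, so by (10) its norm is at most $1/2$. Hence
$$y^\top(M+\Sigma_j)y=q+y^\top\Delta_jy\ge q/2\ge\mu/4 .$$
Since $My=v-y$, the triangle inequality gives $\|y\|_*\ge\sqrt\mu/2-2\sqrt\nu$. So
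$$\|Kv-K_jv\|_*\ge\sqrt\mu/2-4\sqrt\nu\ge\sqrt\mu/4 .$$
Finally $G\preceq\Lambda\preceq(\lambda/p)I$, and therefore
$$\lambda\ge p^2\mu/16.\tag{11}$$

**Step 4: the rank is at most $d$.** Otherwise there is a unit vector $y\in\operatorname{Col}(M)\cap V^\perp$. Let $u=(I+M)y$, which also lies in $\operatorname{Col}(M)$. By Lemma 4 and (9),
$$u^\top\Lambda u=u^\top Gu=y^\top By\le\beta^2 .$$
On the other hand, for every $j$, inequality (8) gives
$$1\le u^\top y=u^\top\Sigma_jy-u^\top\Delta_jy\le(p^{-1/2}+\beta)\|\Sigma_j^{1/2}u\|\le2p^{-1/2}\|\Sigma_j^{1/2}u\| .$$
By (11), $u^\top\Lambda u\ge\lambda p/4\ge p^3\mu/64>\beta^2$. This is a contradiction. ∎

### C.2 Proof of Theorem 3, Part 2

Let $Q^0$, $\mathcal M^0$ and $\Sigma_j^0$ belong to the clean game. Let $M_0\succ I$ be its unique maximizer, and let $G_0=\nabla Q^0(M_0)$. Put $\tau=\delta+\sqrt\nu\le1$. All constants below depend only on the clean game.

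There is $c_0>0$ such that, for all $M'\in\mathcal M^0$,
$$Q^0(M_0)-Q^0(M')\ge c_0\Big(\|M'-M_0\|_F^2+\operatorname{tr}\big(G_0(M_0-M')\big)\Big).\tag{12}$$
Near $M_0$ this follows from Taylor's theorem, since the trace term is nonnegative and the Hessian is negative definite by Theorem 2. Away from $M_0$ it follows from uniqueness and compactness.

By Lemma 4, the trace term equals $\sum_j\lambda_j^0\big(\alpha-\operatorname{tr}(\Sigma_j^0M')\big)$. Here $\sum_j\lambda_j^0>0$, because $G_0\succ0$.

Write $f_\star=[f_1,f_2]$ according to the two blocks of coordinates. Put $M_1=\alpha f_1^\top f_1$ and $e=\operatorname{tr}(f_2\Omega f_2^\top)$. Feasibility and Assumption 2.3 give
$$\|f_1Y_j\|_F^2/n_j+e\le(1-\delta)^{-1}.$$
Hence $\|f_1\|_F=O(1)$, and $\operatorname{tr}(\Sigma_j^0M_1)\le\alpha(1-e+c_1\tau)$ for a constant $c_1$. So $M'=M_1/(1+c_1\tau)$ lies in $\mathcal M^0$, with slack at least $\alpha e/(1+c_1\tau)$ in every constraint.

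We next show that $2\Delta R(f_\star(X)\mid\Pi)\le Q^0(M')+O(\tau)$, by three replacements.

1. Replacing each class second moment by $C_j$ changes each log-determinant by at most $d_z\log\frac1{1-\delta}$.
2. Deleting $f_2$ then does not decrease the value. This is Lemma 3, after whitening the first block and absorbing $\Omega^{1/2}$ into $f_2$.
3. Replacing $Y_j$ by $X_j^0$ and $M_1$ by $M'$ costs $O(\tau)$, since the objective is smooth and its $d\times d$ arguments stay bounded.

Conversely, take a clean equilibrium encoder, extend it by zero, and divide it by $1+\sqrt\nu$. The result is feasible for the noisy game. Comparing with it gives $2\Delta R(f_\star(X)\mid\Pi)\ge Q^0(M_0)-O(\tau)$.

Thus $Q^0(M_0)-Q^0(M')=O(\tau)$, and (12) yields
$$\|M_1-M_0\|_F^2+e=O(\tau).$$
Write $f_1=U(M_1/\alpha)^{1/2}$, where $U$ has orthonormal columns. Then $f_0=U(M_0/\alpha)^{1/2}$ is a clean equilibrium encoder. Since $M_0\succeq I$, we have $\|M_1^{1/2}-M_0^{1/2}\|_F\le\|M_1-M_0\|_F$. So $\|f_1-f_0\|_F^2=O(\tau)$. Finally,
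$$f_\star(X_j)-f_0(X_j^0)=(f_1-f_0)X_j^0+f_1(Y_j-X_j^0)+f_2W_j,$$
and each of the three terms has squared Frobenius norm $O(\tau n_j)$. ∎

### C.3 Proof of Corollary 1

We use two standard facts about an $a\times b$ standard Gaussian matrix $W$.

- If $a\le b$, its singular values lie within $\sqrt a+t$ of $\sqrt b$, with probability at least $1-2e^{-t^2/2}$ [4, 13].
- If $b\to\infty$, $a/b\to y>0$ and $x<(1+\sqrt y)^2$, then with probability tending to one a positive fraction of the eigenvalues of $WW^\top/b$ exceed $x$ [8].

All statements below hold with probability tending to one.

*Small $\zeta$.* Let $s=\sqrt{\zeta/p}<1$. Let the columns of $U_j$ be an orthonormal basis of the row space of $Y_j$; there are at most $d$ of them. The first fact gives
$$\Big\|\frac{W_jW_j^\top}{\sigma^2n_j}-I\Big\|\le2s+s^2+o(1),\qquad\frac{\|W_jU_j\|}{\sigma\sqrt{n_j}}\le s+o(1).$$
So Assumption 2.3 holds with $\Omega=\sigma^2I$ and $\delta=5s$. Then $\delta^2\le\frac14 10^{-4}p^4\kappa d/\alpha$, and Theorem 3 applies.

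*Large $\zeta$.* Say $\pi_1=p$. Consider the functionals $(0,b)$ with $b$ in the span of the top $d+1$ eigenvectors of $W_1W_1^\top$. By the second fact,
$$\|W_1^\top b\|^2/n_1\ge\sigma^2(1+2\sqrt\zeta)\|b\|^2 .$$
This span has fixed dimension and is independent of $W_l$ for $l\ne1$. So $\|W_l^\top b\|^2/n_l=\sigma^2(1+o(1))\|b\|^2$ uniformly on it. In whitened coordinates we obtain a subspace of dimension $d+1$ whose unit vectors $u$ satisfy
$$u^\top\Delta_1u\ge\frac{2(1-p)\sqrt\zeta}{1+2p\sqrt\zeta}-o(1)\ge\frac{\sqrt\zeta}2-o(1).$$

Suppose that an equilibrium has $\operatorname{rank}M\le d$. Then one such $u$ lies in $\ker M$, so $Ku=u$ and $\|\Delta_1K\|^2\ge\zeta/4-o(1)$. Since $d+1\le d_z$, Lemma 5 applies to $M$, with $\rho=d+1\le2d$ by Lemma 2(d). It gives $\|\Delta_1K\|^2\le32d/(p^3\alpha)$. This contradicts $\zeta>128d/(p^3\alpha)$. ∎
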